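# A converse to the quadratic convergence of approximate Newton policy gradient algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The approximate Newton policy gradient method of Li, Gupta, Yu, Ying and Dhillon converges quadratically, although its preconditioner does not depend on the reward. We determine when this property survives a restriction of the policy. For every analytic policy class, either the method is locally quadratic for all rewards, or every smooth first-order method is at best linear for almost all rewards. For policies that see only an observation of the state, and for log-linear policies, the first case occurs exactly when the problem is a tabular Markov decision process in other coordinates. Under partial observation, this is also equivalent to the absence of suboptimal stationary points for all rewards. In particular, superlinear convergence on a decision tree requires perfect recall, and any sharing of log-linear parameters between states rules it out for almost every model.

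## 1. Introduction

Let $(S,A,P,r,\gamma)$ be a finite Markov decision process (MDP) with $|A|\ge2$, transition probabilities $P^a_{st}$, rewards $r_s^a$ and discount factor $0<\gamma<1$. Fix an initial weight $\rho\ge0$ from whose support every state can be reached. A policy $\pi$ has state and state-action occupancies
$$
w=(I-\gamma P_\pi^\top)^{-1}\rho,\qquad \nu_s^a=w_s\pi_s^a .
$$
Their total mass $W=\mathbf 1^\top\rho/(1-\gamma)$ does not depend on $\pi$. Given $\tau>0$ and a positive prior policy $\mu$, the regularized objective is
$$
E(\pi)=\sum_{s,a}r_s^a\nu_s^a-\tau\sum_sw_sh_s(\pi_s),\qquad h_s(\pi_s)=\sum_a\mu_s^a\phi(\pi_s^a/\mu_s^a).\tag{1.1}
$$
We assume that $\phi\in C^3(0,\infty)$ is strongly convex on bounded intervals, that $\phi(1)=0$, and that $\phi'(x)\to-\infty$ as $x\to0$. The KL, reverse KL, Hellinger and $\alpha$-divergences with $\alpha<1$ all qualify. Jensen's inequality gives $h_s\ge0$.

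Li, Gupta, Yu, Ying and Dhillon [9] split the Hessian as $D^2E=\Lambda+\Delta$, where
$$
\Lambda[\epsilon,\epsilon]=-\tau\sum_{s,a}w_s\frac{\phi''(\pi_s^a/\mu_s^a)}{\mu_s^a}(\epsilon_s^a)^2 .\tag{1.2}
$$
They prove that the remainder $\Delta$ vanishes at the optimum, that the gradient flow preconditioned by $\Lambda$ converges globally, and that its full step converges quadratically. For the KL divergence, this step is the regularized natural policy gradient (NPG) update.

The matrix $\Lambda$ does not involve $r$, so one preconditioner reproduces Newton's rate for all rewards at once. This was proved for policies that may be chosen freely at every state. In applications, states are often aggregated or hidden, and parameters are shared through features. We ask which of these restrictions retain such a preconditioner, and whether another metric or time discretization can recover the rate when $\Lambda$ fails.

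### 1.1. Contributions

- We prove a dichotomy for all analytic policy classes (Theorems 2.1 and 3.2). On a *flat* class, the approximate Newton method is locally quadratic for every reward. On any other class, every smooth first-order method is at best linear for almost every reward, and none has a local rate below one uniformly in the reward. The negative statement allows dense preconditioners, momentum and several gradients per step.

- We classify the flat classes under partial observation (Theorem 3.4). They are exactly those whose objective is that of a fully observed MDP on the observations. We construct this MDP, which can exist even when the observed process is not Markov. Uniqueness of the optimal policy and the absence of suboptimal stationary points each characterize the same case.

- We classify the flat log-linear classes (Theorem 3.6). Each is the full softmax class of another MDP. For almost every transition tensor, a flat class shares no parameters between states.

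### 1.2. Background and related work

Quadratic convergence for tabular policies is proved in [3, 9] and sharpened in [10, 11]. Müller and Montúfar [14] explain it by viewing regularized NPG as an inexact Newton method on the occupancy polytope. For parametric policies, Furmston and Lever [5] give sufficient conditions for the omitted Hessian terms to vanish. Bhandari and Russo [2] give sufficient conditions, based on closure under policy improvement, for all stationary points to be optimal. We know of no earlier converse to these results.

Memoryless control under partial observation goes back at least to [18], and its set of occupancies is described by polynomial constraints in [13]. For decision trees, the role of perfect recall is classical [8], as is the linear description of the occupancies that it provides [20].

Several of our arguments have precedents in other fields. The formula for the remainder parallels Efron's relation between curvature and the gap between observed and expected information [4]. When all state masses stay positive, Lemma 3.3 is close to the theory of Leontief systems and hidden Minkowski matrices [12, 19]. Our argument for nonuniqueness is of Bunt–Motzkin type, as in [1]. The one-state case of Theorem 3.6 is the known description of families that are both exponential and mixture families [15, 16].

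## 2. Approximate Newton method on a policy class

### 2.1. Policy classes and the remainder

A *policy class* is a real-analytic map $\theta\mapsto\pi_\theta$ into the positive policies, with injective differential. Its domain $\Theta$ is a connected open subset of an affine space of dimension $d\ge1$. The reward ranges over a linear space $\mathcal R$, and "almost every reward" refers to Lebesgue measure on $\mathcal R$. We consider two settings.

**Parametric policies.** The class is arbitrary and $\mathcal R=\mathbb R^{S\times A}$.

**Observation-based policies.** A surjection $s\mapsto[s]$ maps $S$ to a set $\bar S$ of observations. The parameter is a positive policy $\bar\pi$ on $\bar S$, and $\pi_s=\bar\pi_{[s]}$, so that $d=|\bar S|(|A|-1)$. The prior depends only on $[s]$. The space $\mathcal R$ is any linear space containing the *observed rewards*, those that depend only on $([s],a)$. Noisy observations are covered by making the observation part of the state.

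Write $\Lambda(\theta)$ for the pullback of (1.2), which is negative definite. The approximate Newton step is
$$
\theta\leftarrow\theta-\eta\,\Lambda(\theta)^{-1}\nabla E(\theta).\tag{2.1}
$$
At a stationary point its Jacobian is $I-\eta\Lambda^{-1}D^2E$. For $\eta=1$ this equals $-\Lambda^{-1}\Delta$, where $\Delta=D^2E-\Lambda$.

To find $\Delta$, we fix $\theta$ and describe all rewards that make it stationary. One of them is
$$
(r^\theta)_s^a=\tau\Big(\phi'(\pi_s^a/\mu_s^a)+h_s(\pi_s)-\sum_b\pi_s^b\phi'(\pi_s^b/\mu_s^b)\Big),\qquad\pi=\pi_\theta,
$$
which belongs to $\mathcal R$ in both settings. The others are described by the unregularized return $F_r(\theta)=\sum_{s,a}r_s^a\nu_s^a(\theta)$ and the space
$$
N_\theta=\{n\in\mathcal R:\ F_n(\theta)=0,\ \nabla F_n(\theta)=0\}.
$$
The function space $\mathcal F=\{F_r:r\in\mathcal R\}$ always has dimension at least $d+1$ (see section 5.1). We call the class *flat* if equality holds, and *curved* otherwise. When $\mathcal R=\mathbb R^{S\times A}$, flatness means that the occupancies $\nu(\theta)$ lie in an affine space of dimension $d$. The following theorem is proved in section 5.1.

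**Theorem 2.1.**

(a) *The point $\theta$ is stationary for $r\in\mathcal R$ if and only if $r=r^\theta+c\mathbf 1+n$ with $c\in\mathbb R$ and $n\in N_\theta$. In that case*
$$
E(\theta)=cW,\qquad D^2E(\theta)=\Lambda(\theta)+D^2F_n(\theta).\tag{2.2}
$$

(b) *If the class is flat, then $\Delta=0$ at every stationary point of every reward, and (2.1) with $\eta=1$ is locally quadratically convergent there.*

(c) *If the class is curved, then for almost every $\theta$ there is an $n\in N_\theta$ with $D^2F_n(\theta)\ne0$.*

### 2.2. The rate under partial observation

For observation-based policies, set
$$
\bar w_i=\sum_{[s]=i}w_s,\qquad\bar\nu_i^a=\bar w_i\bar\pi_i^a,\qquad b_s=w_s/\bar w_{[s]} .
$$
Thus $b$ is the discounted belief about the state given the observation. The update of [9] takes the form
$$
\phi'(\bar\pi_i^a/\mu_i^a)\leftarrow\phi'(\bar\pi_i^a/\mu_i^a)+\frac{\eta}{\tau\bar w_i}\frac{\partial E}{\partial\bar\pi_i^a}+c_i,\tag{2.3}
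$$
where $c_i$ normalizes the new policy. It has the same Jacobian as (2.1) at a stationary point.

Let $v_\pi$ be the regularized value function and $q_s^a=r_s^a+\gamma(P^av_\pi)_s$. The next result, proved in section 5.2, expresses the rate through the sensitivity of the belief.

**Proposition 2.2.** *At a stationary point $\bar\pi$,*
$$
\Delta[\epsilon,\epsilon]=2\sum_s\bar w_{[s]}\,Db_s[\epsilon]\sum_aq_s^a\epsilon_{[s]}^a .\tag{2.4}
$$
*Consider all $r\in\mathbb R^{S\times A}$ for which $\bar\pi$ is stationary and $|q_s^a-q_t^a|\le\delta$ whenever $[s]=[t]$. Over these rewards, the largest spectral radius of the Jacobian of (2.3) with $\eta=1$ is exactly*
$$
\delta\,\max_{\epsilon\ne0}\frac{\sum_s\bar w_{[s]}\,|Db_s[\epsilon]|\,\|\epsilon_{[s]}\|_1}{-\Lambda[\epsilon,\epsilon]},
$$
*where $\epsilon$ ranges over directions with zero row sums.*

## 3. Superlinear convergence

### 3.1. Curved classes

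On a curved class, rewards that give the same value and the same zero gradient at $\theta$ can give different Hessians there. This obstructs a much larger family of methods than (2.1).

**Definition 3.1.** A *smooth first-order method* stores its last $p$ iterates $y=(\theta^{(k)},\dots,\theta^{(k-p+1)})$, all initialized to $\theta^{(0)}$. In each step it makes $\ell$ successive queries
$$
z_j=V_j(y,g_1,\dots,g_{j-1}),\qquad g_j=(E(z_j),\nabla E(z_j)),
$$
and sets $\theta^{(k+1)}=U(y,g_1,\dots,g_\ell)$. Whenever $y=(\theta,\dots,\theta)$ and all answers equal $(e,0)$ for some $e\in\mathbb R$, the maps $U$ and $V_j$ return $\theta$. They are $C^1$ near these arguments. They may depend on everything in the problem except the reward.

The definition covers (2.1), (2.3), natural gradient for any smooth metric, and their momentum, extragradient and explicit Runge–Kutta versions with fixed coefficients. It excludes BFGS and Anderson acceleration, which estimate curvature by dividing small differences.

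We call a method *locally superlinear* at $\theta^*$ if, for every neighborhood of $\theta^*$, all runs started sufficiently close remain in it and satisfy $\|\theta^{(k)}-\theta^*\|^{1/k}\to0$. The following theorem is proved in section 5.3.

**Theorem 3.2.** *Fix a curved class and a smooth first-order method.*

(a) *For almost every reward, each stationary point $\theta^*$ has a neighborhood $\mathcal N$ and a constant $\varrho>0$ with the following property. For almost every $\theta^{(0)}\in\mathcal N$, the iterates either leave $\mathcal N$ or satisfy*
$$
\limsup_{k\to\infty}\|\theta^{(k)}-\theta^*\|^{1/k}\ge\varrho .
$$

(b) *For every $\varrho<1$, there is a nonempty open set of rewards with a nondegenerate local maximizer at which the Jacobian of the method has spectral radius greater than $\varrho$.*

The best local rate attainable uniformly in the reward is therefore either zero or at least one. The exceptional set in (a) cannot be removed, since $\Delta(\theta)=0$ for the reward $r^\theta$.

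### 3.2. Observation-based policies

It remains to identify the flat classes. The next lemma, proved in section 5.4, recognizes the flow equations of an MDP among affine spaces.

**Lemma 3.3.** *Let $\bar S$ be finite, and give each $i\in\bar S$ a finite nonempty action set. For $x=(x_i^a)$ write $w_i(x)=\sum_ax_i^a$. Let $L$ be an affine space of codimension $|\bar S|$ that contains a positive vector and on which $\sum_iw_i(x)$ is constant. Assume the following entry condition.*

(E) *Every nonempty $T\subseteq\bar S$ contains an $i$ such that $w_i(x)>0$ for all nonnegative $x\in L$ that have $x_j^a>0$ for all $j\notin T$ and all $a$.*

*Then there are a stochastic transition tensor $\bar P$, a discount factor $\bar\gamma\in(0,1)$ and a weight $\bar\rho\ge0$ such that*
$$
L=\Big\{x:\ w_i(x)=\bar\rho_i+\bar\gamma\sum_{j,a}x_j^a\bar P_{ji}^a\ \text{ for all }i\Big\}.\tag{3.1}
$$

Call an observation-based problem *Markov-equivalent* if there are $(\bar P,\bar\gamma,\bar\rho)$ on $\bar S$ and a linear map $r\mapsto\bar r$ on $\mathcal R$ with the following property. For every $\bar\pi$, the vector $\bar\nu$ is the occupancy of $\bar\pi$ in this MDP, and $F_r=\sum_{i,a}\bar r_i^a\bar\nu_i^a$. The factor $\bar\gamma$ is allowed to differ from $\gamma$.

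In this case $E$ is the regularized objective of the new MDP, and (2.3) is exactly the algorithm of [9] applied to it. The convergence theorems of [9] then apply. Zero entries of $\bar\rho$ are harmless, because neither the tabular update nor its fixed point involves the initial weight. The converse is proved in section 5.5.

**Theorem 3.4.** *Fix an observation-based problem, a reward space $\mathcal R$, and $\phi,\mu,\tau$. The following are equivalent.*

1. *The problem is Markov-equivalent.*
2. *The class is flat.*
3. *Some smooth first-order method is locally superlinear at some stationary point for each reward in a set that is not null.*
4. *For some smooth first-order method and some $\varrho<1$, the Jacobian has spectral radius at most $\varrho$ at every nondegenerate local maximizer of every reward.*
5. *For every reward, every stationary point is a global maximizer.*
6. *For every reward, the global maximizer is unique.*

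*If some deterministic $\bar\pi$ reaches every observation, as happens when $\rho>0$, then these are also equivalent to the following.*

7. *For every reward, every local maximizer is global.*

Condition 1 does not involve $\phi$, $\mu$ or $\tau$. Changing the divergence or strengthening the regularization therefore cannot restore any of the other properties. When all rewards are allowed, the condition has a simple form, also proved in section 5.5.

**Corollary 3.5.** *If $\mathcal R=\mathbb R^{S\times A}$, the problem is Markov-equivalent if and only if the belief $b$ does not depend on the policy. One can then take $\bar\gamma=\gamma$.*

### 3.3. Log-linear policies

Now let $\mathcal R=\mathbb R^{S\times A}$ and
$$
(\pi_\theta)_s^a\propto\mu_s^a\exp(\theta^\top\psi_s^a),\qquad\theta\in\mathbb R^d.\tag{3.2}
$$
We remove redundant parameters, so that the differences $\psi_s^a-\psi_s^b$ span $\mathbb R^d$. The next two results are proved in section 5.6.

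**Theorem 3.6.** *The class (3.2) is flat if and only if there are*

- *an MDP $\bar{\mathcal M}$, with an initial weight and state-dependent action sets,*
- *a map $\kappa$ from $S\times A$ onto its state-action pairs, and constants $c_s^a>0$,*
- *an affine bijection from $\mathbb R^d$ to its tabular softmax parameters, taken modulo a constant at each state,*

*such that $\nu_s^a(\theta)=c_s^a\,\bar\nu_{\kappa(s,a)}(\theta)$ for all $\theta$. Here $\bar\nu(\theta)$ is the occupancy in $\bar{\mathcal M}$ of the softmax policy corresponding to $\theta$.*

Call a class *tabular up to grouping* if the actions at each state are partitioned into groups, the policy is proportional to $\mu_s$ within each group, and the group probabilities can be chosen freely and independently at all states.

**Corollary 3.7.** *Fix $\gamma$, $\rho>0$ and the features. If (3.2) is tabular up to grouping, it is flat for every $P$. Otherwise it is curved for almost every $P$.*

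## 4. Examples

### 4.1. Example I: a controller without observations

This is a variant of an example in [18]. Let $S=A=\{1,2\}$, with one observation and uniform $\rho$ and $\mu$. Action $a$ leads to state $a$, and $r_s^a=\beta\mathbf 1_{\{a=s\}}$. For the KL divergence, the full step (2.3) acts on $u=\log(\bar\pi^1/\bar\pi^2)$ by
$$
u\leftarrow\frac{2\beta\gamma}{\tau}\tanh(u/2).
$$
Its derivative at the uniform policy is $\beta\gamma/\tau$. This tends to one as $\beta\uparrow\tau/\gamma$, and beyond that value there are two optimal policies. For $\beta<-\tau/\gamma$ the objective is strictly concave, yet its maximizer repels the iteration.

### 4.2. Example II: a fixed delay

Let $S=\{0,1,2\}$, start at $0$, and give states $1$ and $2$ the same observation. At state $0$, one action stays and the other moves to $1$. The transitions $1\to2\to0$ are forced.

Every visit to the second observation lasts exactly two steps, so the observed process is not Markov. However, $w_2=\gamma w_1$ for every policy. By Corollary 3.5, the full step is locally quadratic for every reward.

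### 4.3. Example III: decision trees

Suppose there is one absorbing terminal state, with its own observation. Each other state either is initial and has no predecessor, or has $\rho_s=0$ and exactly one predecessor pair $(t,a)$. A nonterminal state then has a unique history of observation-action pairs. *Perfect recall* means that states with the same observation have the same history. Allow all rewards.

For nonterminal $s$, the occupancy $w_s$ is a positive constant times the product of the $\bar\pi_i^a$ along its history. These factors are pairwise nonproportional nonconstant affine functions. By unique factorization, $b$ is constant if and only if states with the same observation have the same history as a multiset. In that case the observation determines the length of the history, and sorting the multiset by these lengths recovers its order.

Conditions 1–6 of Theorem 3.4 are thus equivalent to perfect recall.

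## 5. Proofs

### 5.1. Proof of Theorem 2.1

**Step 1: values and gradients can be prescribed.** Fix $\theta$. For $1\le k\le d$, the score $u^k=\partial_k\log\pi_\theta$ belongs to $\mathcal R$. It has mean zero under $\pi_\theta$ at each state, so
$$
F_{u^k}(\theta)=0,\qquad\partial_lF_{u^k}(\theta)=\sum_{s,a}w_s\frac{\partial_k\pi_s^a\,\partial_l\pi_s^a}{\pi_s^a}.
$$
The last matrix is positive definite, and $F_{\mathbf 1}\equiv W$. Therefore the map
$$
\mathcal F\to\mathbb R^{d+1},\qquad F\mapsto(F(\theta),\nabla F(\theta))\tag{5.1}
$$
is onto. It follows that $\dim\mathcal F\ge d+1$, that $N_\theta$ has codimension $d+1$, and that the class is flat exactly when (5.1) is injective.

**Step 2: parts (a) and (b).** Let $B_s$ be the Bregman divergence of $h_s$. For any reward $r$, the definition of $r^\theta$ gives
$$
E(\theta')=F_{r-r^\theta}(\theta')-\tau\sum_sw_s(\theta')B_s\big((\pi_{\theta'})_s,(\pi_\theta)_s\big).
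$$
At $\theta'=\theta$ the second term, with its sign, has value zero, gradient zero and Hessian $\Lambda(\theta)$. Taking $c=F_{r-r^\theta}(\theta)/W$ proves (a).

If the class is flat, then $F_n\equiv0$ for every $n\in N_\theta$, so $\Delta=0$. At a stationary point $\theta^*$ we then have $\nabla E(\theta)=\Lambda(\theta^*)(\theta-\theta^*)+O(\|\theta-\theta^*\|^2)$. Since $\Lambda$ is $C^1$ and invertible, (b) follows.

**Step 3: part (c).** Define the analytic map $f:\Theta\to\mathcal R^*$ by $f(\theta)(r)=F_r(\theta)$. By Step 1, the vectors $f,\partial_1f,\dots,\partial_df$ are everywhere independent, and their annihilator is $N_\theta$. The conclusion of (c) fails at $\theta$ exactly when every $\partial_k\partial_lf(\theta)$ lies in their span. This is the vanishing of finitely many analytic minors, so it happens either on a null set or everywhere.

Suppose it happens everywhere. Along any smooth path in $\Theta$, the vector $(F_n,\nabla F_n)$ then solves a homogeneous linear differential equation with continuous coefficients. If it vanishes at one point, it vanishes on all of $\Theta$. Hence (5.1) is injective and the class is flat. ∎

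### 5.2. Proof of Proposition 2.2

Put $g_s=\sum_a\epsilon_{[s]}^a\big(q_s^a-\tau\phi'(\pi_s^a/\mu_s^a)\big)$. The expansion in [9, sections 5.1–5.2], valid at every positive policy, reads
$$
DE[\epsilon]=\sum_sw_sg_s,\qquad D^2E[\epsilon,\epsilon]=\Lambda[\epsilon,\epsilon]+2\sum_sDw_s[\epsilon]\,g_s .
$$
Substitute $Dw_s=\bar w_{[s]}Db_s+b_sD\bar w_{[s]}$. Stationarity gives $\sum_{[s]=i}b_sg_s=0$ for each $i$, which removes the terms with $D\bar w$. The identity $\sum_{[s]=i}Db_s=0$ removes the terms with $\phi'$. This proves (2.4).

The same identity gives $|\sum_{[s]=i}Db_s[\epsilon]q_s^a|\le\frac\delta2\sum_{[s]=i}|Db_s[\epsilon]|$. The spectral radius of $\Lambda^{-1}\Delta$ is the maximum of $|\Delta[\epsilon,\epsilon]|/(-\Lambda[\epsilon,\epsilon])$, so the stated expression is an upper bound.

For equality, take a maximizing $\epsilon$ and set
$$
q_s^a=\tfrac\delta2\operatorname{sign}\big(Db_s[\epsilon]\,\epsilon_{[s]}^a\big)+k_{[s]}^a,
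$$
with $k_i^a$ chosen so that $\sum_{[s]=i}b_sq_s^a=\tau\phi'(\bar\pi_i^a/\mu_i^a)$. Define $v_s=\sum_a\pi_s^aq_s^a-\tau h_s$ and $r_s^a=q_s^a-\gamma(P^av)_s$. For this reward, $v=v_\pi$, the policy is stationary, and the bound is attained. ∎

### 5.3. Proof of Theorem 3.2

**Step 1: linearize the method.** Let $\theta$ be stationary, with value $e$ and Hessian $H$. Write $\Psi$ for the update of $y$, $J$ for its Jacobian at $(\theta,\dots,\theta)$, and $\iota\xi=(\xi,\dots,\xi)$.

A variation $\delta z_j$ of a query changes its answer by $(0,H\delta z_j)$ to first order. By the chain rule, the entries of $J$ are polynomials in those of $H$. Their coefficients depend only on $(\theta,e)$, and do so continuously.

Differentiating the identities in Definition 3.1 with respect to $\theta$ gives $\partial_yV_j\,\iota=\partial_yU\,\iota=I$. If $H\xi=0$, induction over the queries therefore shows that the variation $\iota\xi$ produces $\delta z_j=\xi$ and $\delta g_j=0$. Hence
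$$
H\xi=0\quad\Longrightarrow\quad J\iota\xi=\iota\xi .\tag{5.2}
$$

**Step 2: part (b).** Take $\theta$ and $n$ as in Theorem 2.1(c). After replacing $n$ by $-n$ if necessary, $D^2F_n(\theta)$ has a positive eigenvalue. For the reward $r^\theta+c\mathbf 1+tn$, the Hessian is $\Lambda+tD^2F_n$. It is negative definite on an interval $0\le t<t_*$ and singular at a finite $t_*>0$.

By (5.2), $J$ has eigenvalue one at $t_*$. Its spectral radius thus exceeds $\varrho$ for $t$ slightly smaller. The implicit function theorem extends this nondegenerate local maximizer, and the strict inequality, to all nearby rewards.

**Step 3: the exceptional rewards form a null set.** The triples $(\theta,c,n)$ with $n\in N_\theta$ form a vector bundle $\Sigma$ over $\Theta$, of total dimension $\dim\mathcal R$. Let $\Sigma_0$ be the closed subset on which $J^{pd}\iota=0$.

For fixed $(\theta,c)$, (2.2) shows that $J^{pd}\iota$ is a polynomial in $n$. For almost every $\theta$ and every $c$, this polynomial is nonzero at $t_*n$ from Step 2, by (5.2). Fubini's theorem shows that $\Sigma_0$ is null in $\Sigma$.

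The map $(\theta,c,n)\mapsto r^\theta+c\mathbf 1+n$ is $C^1$ between manifolds of equal dimension, so it sends $\Sigma_0$ to a null set. For every reward outside that set, $J^{pd}\iota\ne0$ at all stationary points.

**Step 4: almost every run is at best linear.** At such a point, choose $\xi$ with $J^{pd}\iota\xi\ne0$. Split $\mathbb R^{pd}=Y_0\oplus Y_1$ into invariant subspaces on which $J$ is nilpotent and invertible, respectively. The $Y_1$ component of $\iota\xi$ is nonzero.

Choose $\varrho>0$ and norms on the two subspaces such that $|Jz|\ge4\varrho|z|$ on $Y_1$ and $|Jz|\le\varrho|z|$ on $Y_0$. Rescale the norm on $Y_0$ so that $\iota\xi$ lies in the cone $|z_0|\le|z_1|$, and put $|z|=\max(|z_0|,|z_1|)$. Let $\mathcal N$ be a ball about $\theta^*$ such that $\|D\Psi-J\|\le\varrho$ on $\mathcal N^p$.

If two points of $\mathcal N^p$ differ by a vector $z$ in the cone, their images differ by $z^+$ with
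$$
|z_1^+|\ge3\varrho|z|,\qquad|z_0^+|\le2\varrho|z| .
$$
Now take two runs that stay in $\mathcal N$ and whose starting points differ by a nonzero multiple of $\xi$. Their stored states remain at distance at least a constant times $(3\varrho)^k$, so at most one run has $\limsup\|\theta^{(k)}-\theta^*\|^{1/k}<\varrho$. The Borel set of starting points violating (a) therefore meets each line parallel to $\xi$ at most once, and is null. ∎

### 5.4. Proof of Lemma 3.3

We use strict complementarity in the following form [7]. If a linear function $c^\top x$ has finite minimum $m$ on $\{x\in L:x\ge0\}$, then there are a minimizer $x^*$ and a vector $p\ge0$ such that $x^*+p>0$ and $c^\top x=m+p^\top x$ on $L$.

**Step 1: find equations with nonnegative coefficients.** Apply this to each function $w_i$. We obtain a minimum $m_i\ge0$, a minimizer $x^{(i)}$, and numbers $p_{ji}^a\ge0$ such that
$$
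w_i(x)=m_i+\sum_{j,a}x_j^ap_{ji}^a\quad(x\in L),\qquad(x^{(i)})_j^a+p_{ji}^a>0 .\tag{5.3}
$$
Draw an edge $j\to i$ if $p_{ji}^a>0$ for some $a$. Let $T$ consist of the vertices that cannot be reached from $\{i:m_i>0\}$.

If $i\in T$, then $m_i=0$, and $p_{ji}^a=0$ for all $j\notin T$. Thus $w_i(x^{(i)})=0$, although all coordinates of $x^{(i)}$ outside $T$ are positive. Condition (E) forces $T$ to be empty.

**Step 2: show that these equations define $L$.** Take a positive $x\in L$ and put $G_{ji}=\sum_ax_j^ap_{ji}^a/w_j(x)$. Then $w(x)=m+G^\top w(x)$, so $\sum_k(G^\top)^km\le w(x)$. Every coordinate is positive in some term of this series, by Step 1. Hence $\sum_kG^k$ converges, and $(I-G)^{-1}\ge I$ entrywise.

Let $C$ have entries $C_{(j,a),i}=\delta_{ji}-p_{ji}^a$. Averaging its rows over $a$ with weights $x_j^a/w_j(x)$ gives $I-G$, so $C$ has rank $|\bar S|$. Comparing dimensions gives $L=\{x:C^\top x=m\}$.

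**Step 3: normalize.** Since $\mathbf 1^\top x$ is constant on $L$, there is a $\lambda$ with $C\lambda=\mathbf 1$. Averaging gives $(I-G)\lambda=\mathbf 1$, so $\lambda_i\ge1$. Choose $\bar\gamma\in(0,1)$ with $(1-\bar\gamma)\max_i\lambda_i\le1$, and define
$$
\bar\gamma\bar P_{ji}^a=\delta_{ji}-(1-\bar\gamma)\lambda_i(\delta_{ji}-p_{ji}^a),\qquad\bar\rho_i=(1-\bar\gamma)\lambda_im_i .
$$
These entries are nonnegative, and $C\lambda=\mathbf 1$ gives $\sum_i\bar P_{ji}^a=1$. The $i$th equation of (3.1) is the $i$th equation of $C^\top x=m$ multiplied by $(1-\bar\gamma)\lambda_i>0$. ∎

### 5.5. Proof of Theorem 3.4 and Corollary 3.5

Let $\Pi$ be the compact set of all policies on $\bar S$, so that $\Theta$ is its relative interior. The functions $\bar\nu$ and $F_r$ are analytic near $\Pi$.

**Step 1: maximizers exist and are positive.** Extend $h$ to $\Pi$ by its limits, and use the convention $0\cdot\infty=0$ in (1.1). Then $E$ is upper semicontinuous and attains its maximum.

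Consider any local maximizer. Move its rows with $\bar w_i=0$ slightly into the interior. This leaves $E$ unchanged, so the result is still a local maximizer, and all its $h_s$ are finite. Suppose a row with $\bar w_i>0$ has a zero entry. Moving that row toward $\mu_i$ increases $E$ with infinite slope, because $\phi'(0+)=-\infty$ and the occupancies are Lipschitz. This is impossible, so all reached rows are positive.

Induction along paths from the support of $\rho$ now shows that every state is reached. Thus all local maximizers lie in $\Theta$.

**Step 2: condition 1 implies the others.** The occupancies of an MDP on $\bar S$ lie in an affine space of dimension $d$, which gives 2. Theorem 2.1(b) and Step 1 give 3 and 4. In the new MDP, a stationary policy is regularized-greedy for its own value function, so that value solves the regularized Bellman optimality equation. This equation has a unique solution with a unique greedy policy [6]. Together with Step 1, this gives 5, 6 and 7.

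**Step 3: condition 2 implies 1.** The proof that (5.1) is onto used only observed rewards. If the class is flat, these rewards therefore generate $\mathcal F$. We can thus choose an observed reward $\bar r$, linearly in $r$, with $F_{\bar r}=F_r$. Moreover, the vectors $\bar\nu$ span a space of dimension $d+1$ and have total mass $W$. Their affine hull $L$ has dimension $d$, hence codimension $|\bar S|$.

Normalizing the rows is a smooth left inverse of $\bar\nu:\Theta\to L$. The image is therefore open in the positive part of $L$. It is also closed there, since it consists of the points $x$ that equal $\bar\nu$ evaluated at the normalization of $x$. The positive part is convex, so the image is all of it. Taking closures gives
$$
\{x\in L:x\ge0\}=\bar\nu(\Pi).
$$
To check (E), take a shortest path from the support of $\rho$ to a state whose observation $i$ lies in $T$. If $x=\bar\nu(\bar\pi)$ is positive outside $T$, then so is $\bar\pi$. The path has positive probability under $\bar\pi$, and hence $w_i(x)>0$.

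Lemma 3.3 now gives $\bar w=\bar\rho+\bar\gamma\bar P_{\bar\pi}^\top\bar w$ for every $\bar\pi$. This proves 1.

**Step 4: a curved class violates 3, 4 and 5.** The first two assertions follow from Theorem 3.2. For the third, take $t>t_*$ in Step 2 of section 5.3. The stationary point then has a Hessian with a positive eigenvalue.

**Step 5: a curved class violates 6.** Let $V(r)=\max_\Pi E$, a finite convex function of $r\in\mathcal R$. With $f$ as in section 5.1, let $K$ be the convex hull of $f(\Pi)$. The conjugate $V^*$ is finite on $f(\Theta)$, and it is infinite outside $K$ because $h\ge0$. Its domain therefore has the same relative interior as $K$.

Since the class is curved, $\dim K>d$. We can thus choose $z$ in this relative interior with $z\notin f(\Theta)$. A proper convex function has a subgradient at each point of the relative interior of its domain, and $r\in\partial V^*(z)$ is equivalent to $z\in\partial V(r)$ [17, Theorems 23.4 and 23.5]. Fix such an $r$.

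For $u\in\mathcal R$ and $t>0$, let $\bar\pi_t$ be a maximizer for $r+tu$. Then
$$
t\,z(u)\le V(r+tu)-V(r)\le tF_u(\bar\pi_t).
$$
By upper semicontinuity, all limit points of $\bar\pi_t$ as $t\to0$ are maximizers for $r$. If there were only one maximizer $\bar\pi^*$, we would have $z(u)\le F_u(\bar\pi^*)$ for all $u$. Then $z=f(\bar\pi^*)\in f(\Theta)$, a contradiction.

**Step 6: a curved class violates 7.** Let $\sigma$ be a deterministic policy that reaches every observation. Since $\dim\mathcal F>d+1$, some $F_n\not\equiv0$ has zero value and gradient at $\sigma$. Choose its sign so that $F_n(\bar\pi')>0$ at some $\bar\pi'\in\Theta$.

Let $u$ be the observed reward that is $0$ on the actions of $\sigma$ and $-1$ elsewhere. Near $\sigma$ in $\Pi$, we have $F_u\le-c\|\bar\pi-\sigma\|$ for some $c>0$, while $F_n=O(\|\bar\pi-\sigma\|^2)$. For small $\varepsilon>0$, the reward $r=n+\varepsilon u$ therefore has $F_r(\bar\pi')>0$, and $F_r$ has a strict local maximum of value zero at $\sigma$.

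Take a closed ball $B\subset\Pi$ about $\sigma$ and $\delta>0$ such that $F_r\le0$ on $B$ and $F_r\le-2\delta$ on the boundary of $B$ in $\Pi$. Choose $\bar\pi''\in B\cap\Theta$ with $F_r(\bar\pi'')>-\delta$. For the reward $tr$ with $t$ large,
$$
E(\bar\pi')>0\ge\max_BE\ge E(\bar\pi'')>-2t\delta\ge\sup_{\partial B}E .
$$
A maximizer over $B$ is then a local maximizer that is not global. This completes the proof of the theorem.

**Step 7: the corollary.** If $b$ is constant, set
$$
\bar P_{ij}^a=\sum_{[s]=i,\,[t]=j}b_sP_{st}^a,\qquad\bar r_i^a=\sum_{[s]=i}b_sr_s^a,\qquad\bar\rho_i=\sum_{[s]=i}\rho_s .
$$
Summing the flow equations over each observation proves Markov equivalence with the same $\gamma$.

Conversely, suppose the class is flat. The positive multiples of the occupancies $\nu$ then fill an open subset of their $(d+1)$-dimensional span. For $i=[s]$ and $a\ne a'$, the identity $\nu_s^a\bar\nu_i^{a'}=\nu_s^{a'}\bar\nu_i^a$ therefore holds between linear forms on that span. The forms $\bar\nu_i^a$ and $\bar\nu_i^{a'}$ are not proportional. Unique factorization shows that $b_s=\nu_s^a/\bar\nu_i^a$ is constant. ∎

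### 5.6. Proof of Theorem 3.6 and Corollary 3.7

If the representation exists, the vectors $\nu(\theta)$ lie in a linear image of a $d$-dimensional affine space, so the class is flat.

Suppose conversely that the class is flat. Let $L$ be the affine hull of the occupancies and $\mathcal L$ their span. The map $\theta\mapsto\nu(\theta)$ is an immersion, so its image is open in $L$.

**Step 1: construct the states and actions.** Regard each coordinate $\nu_s^a$ as a nonzero linear form on $\mathcal L$. Put two pairs in the same group if their forms are proportional, and let $\kappa(s,a)$ be the group of $(s,a)$. Define $\bar\nu_k$ as the sum of the forms in group $k$. Then $\nu_s^a=c_s^a\bar\nu_{\kappa(s,a)}$ with $c_s^a>0$, and the forms $\bar\nu_k$ are pairwise nonproportional.

Join two groups if they contain pairs with the same state. The connected components will be the states of $\bar{\mathcal M}$, and the groups in a component will be its actions.

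**Step 2: identify the softmax parameters.** By (3.2),
$$
\log\frac{\bar\nu_{\kappa(s,a)}}{\bar\nu_{\kappa(s,b)}}=\theta^\top(\psi_s^a-\psi_s^b)+\text{const}.
$$
Thus $(\log\bar\nu_k)_k$, modulo a constant on each component, is an injective affine function of $\theta$.

Suppose this function is not onto. Then there is a nonzero vector $\beta$, with zero sum on each component, such that $\sum_k\beta_k\log\bar\nu_k$ is constant in $\theta$. By homogeneity it is constant on an open subset of $\mathcal L$. Differentiating in a direction $z\in\mathcal L$ gives the rational identity
$$
\sum_k\beta_k\frac{\bar\nu_k(z)}{\bar\nu_k(x)}=0\qquad(x\in\mathcal L).
$$
For each $k$, there is a point at which $\bar\nu_k$ vanishes and no other form does. Multiplying by $\bar\nu_k(x)$ and passing to that point gives $\beta_k\bar\nu_k(z)=0$ for all $z$. Hence $\beta=0$, a contradiction.

The affine function is therefore a bijection. In particular, $d$ equals the number of groups minus the number of components.

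**Step 3: construct the transitions.** The map $\nu\mapsto\bar\nu$ is injective on $\mathcal L$ and preserves total mass. By Step 2, the image of $L$ has the codimension required in Lemma 3.3.

For (E), take a shortest path from the support of $\rho$ to a state $s$ whose component lies in $T$. Either $\rho_s>0$, or $P_{ts}^a>0$ for some $a$ and some $t$ whose component is outside $T$. Every point of $L$ satisfies the original flow equations. At a nonnegative point that is positive outside $T$, the state $s$ and its component therefore have positive mass.

Lemma 3.3 supplies $\bar{\mathcal M}$. By (3.1), $\bar\nu(\theta)$ is the occupancy of its own row normalization, which is the softmax policy of Step 2. This proves the theorem.

**Step 4: the corollary.** A class that is tabular up to grouping is the full policy class of an MDP whose actions are fixed mixtures of the original ones. It is therefore flat.

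For the converse, fix $s\ne t$ and actions $a,b$. We claim that $\nu_s^a/\nu_t^b$ is nonconstant in $\theta$ for some $P$. If $\pi_s^a/\pi_t^b$ is nonconstant, take transitions that ignore the action.

Otherwise, choose a pair $(u,e)$ for which $\pi_u^e$ is nonconstant. Send this pair to $s$ and all other pairs to $t$. Then $w_s+w_t$ and all remaining state occupancies are constant, and $w_s=\rho_s+\gamma w_u\pi_u^e$. If $w_s/w_t$ were constant, all state occupancies would be constant, and so would $\pi_u^e$. This proves the claim.

The difference of the ratio $\nu_s^a/\nu_t^b$ at two suitable values of $\theta$ is thus a nonzero rational function of $P$. Consequently, for almost every $P$, no two pairs at different states have proportional occupancies. If the class is flat for one such $P$, each component in Step 1 comes from a single state. Step 2 then shows that the group probabilities are free at every state. Within a group the proportions are constant, and setting $\theta=0$ identifies them with those of $\mu$. The class is therefore tabular up to grouping. ∎

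## 6. Conclusion and discussion

The approximate Newton method attains Newton's rate for all rewards exactly when the policy class is flat. Under partial observation and for log-linear policies, flatness forces the problem to be a tabular MDP. In these two settings, no change of metric, divergence or smooth time-stepping scheme extends superlinear convergence to a further case, apart from a null set of rewards.

A superlinear method for a curved class must therefore go outside Definition 3.1, for example by estimating curvature that depends on the reward. Under partial observation, (2.4) shows that the missing term has rank at most $2(|S|-|\bar S|)$, which suggests low-rank corrections when few states are merged. We leave open whether a problem with a small remainder must be close to an MDP, with constants independent of its size.

## References

[1] H. H. Bauschke, X. Wang, J. Ye and X. Yuan, *Bregman distances and Chebyshev sets*, J. Approx. Theory, 159 (2009).

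[2] J. Bhandari and D. Russo, *Global optimality guarantees for policy gradient methods*, arXiv:1906.01786.

[3] S. Cen, C. Cheng, Y. Chen, Y. Wei and Y. Chi, *Fast global convergence of natural policy gradient methods with entropy regularization*, Oper. Res., 70 (2022).

[4] B. Efron, *Defining the curvature of a statistical problem (with applications to second order efficiency)*, Ann. Statist., 3 (1975).

[5] T. Furmston and G. Lever, *A Gauss–Newton method for Markov decision processes*, arXiv:1507.08271.

[6] M. Geist, B. Scherrer and O. Pietquin, *A theory of regularized Markov decision processes*, ICML, 2019.

[7] A. J. Goldman and A. W. Tucker, *Theory of linear programming*, in Linear Inequalities and Related Systems, Princeton University Press, 1956.

[8] H. W. Kuhn, *Extensive games and the problem of information*, in Contributions to the Theory of Games II, Princeton University Press, 1953.

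[9] H. Li, S. Gupta, H. Yu, L. Ying and I. Dhillon, *Approximate Newton policy gradient algorithms*, SIAM J. Sci. Comput., 45 (2023); arXiv:2110.02398.

[10] Z. Li, C. Hu, Y. Wang, G. Zhan, J. Li, Y. Lyu and S. E. Li, *Bridging the gap between Newton–Raphson method and regularized policy iteration*, arXiv:2310.07211.

[11] J. Liu, W. Li and K. Wei, *Elementary analysis of policy gradient methods*, arXiv:2404.03372.

[12] W. D. Morris and J. Lawrence, *Geometric properties of hidden Minkowski matrices*, SIAM J. Matrix Anal. Appl., 10 (1989).

[13] J. Müller and G. Montúfar, *The geometry of memoryless stochastic policy optimization in infinite-horizon POMDPs*, ICLR, 2022.

[14] J. Müller and G. Montúfar, *Geometry and convergence of natural policy gradient methods*, arXiv:2211.02105.

[15] H. Nagaoka, *Information-geometrical characterization of statistical models which are statistically equivalent to probability simplexes*, IEEE ISIT, 2017.

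[16] A. Ohara and H. Ishi, *Doubly autoparallel structure on the probability simplex*, in Information Geometry and Its Applications, Springer, 2018.

[17] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

[18] S. P. Singh, T. Jaakkola and M. I. Jordan, *Learning without state-estimation in partially observable Markovian decision processes*, ICML, 1994.

[19] A. F. Veinott, *Extreme points of Leontief substitution systems*, Linear Algebra Appl., 1 (1968).

[20] B. von Stengel, *Efficient computation of behavior strategies*, Games Econom. Behav., 14 (1996).
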